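\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumerate}
\usepackage[a4paper, lmargin=2.5cm, rmargin=2.5cm, bmargin=4cm]{geometry}
\usepackage{natbib}
\usepackage{hyperref}
\usepackage{parskip}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Qid}{Q_{\mathrm{id}}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Var}{Var}

\title{\vspace{-1.5cm}Infinitely Deep ReLU Chains are Lipschitz Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

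\maketitle

\begin{abstract}
We determine the function space of neural networks of unrestricted width and depth when the cost of a network is the product of the spectral norms of its layers. For every Lipschitz activation this cost defines a Reproducing Kernel Banach Space, and we describe its norm by a convex condition in which no network appears. For ReLU the space is the space of Lipschitz maps, isometrically. Thus every $1$-Lipschitz map between Euclidean spaces is a locally uniform limit of ReLU networks whose weight matrices all have spectral norm at most one. The same follows for GroupSort, which answers a question of Anil, Lucas and Grosse. We classify the activations with this property: leaky ReLU, ELU and softplus have it, while tanh, the sigmoid, GELU and SiLU do not. On $N$ data points, ReLU networks of width $N$ with orthogonal hidden matrices and polynomial depth come arbitrarily close to the optimal cost. Depth is indispensable: in dimension $d$, accuracy of order $1/d$ can require $2^{\Omega(\sqrt d)}$ layers, for every width and every elementwise activation.
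\\ \\
\textbf{keywords: }Neural networks, Reproducing Kernel Banach Spaces, Lipschitz networks, Representer Theorem
\end{abstract}

\section{Introduction}
A function space for neural networks is most informative when its norm can be read off from the function, without searching over networks. For shallow ReLU networks the Radon transform achieves this \citep{ongie2020}. For deep networks, \citet{heeringa2025} ask for a space that is a Banach space for all common activations, has bounded point evaluations, satisfies a representer theorem and has a concise description. They construct candidates by chaining reproducing kernels. These spaces are defined layer by layer, and the definition does not reveal which functions they contain.

In this paper we identify the space of a kernel chain in the limit of infinite depth. We measure each link by an operator norm. For a network
\begin{equation}\label{eq:network}
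    f(x)=b^{L}+W^{L}\hat\sigma\bigl(b^{L-1}+W^{L-1}\hat\sigma(\cdots\hat\sigma(b^0+W^0x)\cdots)\bigr)
\end{equation}
with $L$ hidden layers, in which $\hat\sigma$ applies an activation $\sigma$ elementwise, this amounts to the product of spectral norms $\prod_{\ell=0}^L\|W^\ell\|$. We call this product the \textit{gain}. If $\sigma$ is $1$-Lipschitz, the gain is the standard upper bound for the Euclidean Lipschitz constant $\Lip(f)$. It is the quantity controlled in spectral normalisation and Parseval networks \citep{miyato2018,cisse2017}, and it is the leading factor in margin bounds \citep{bartlett2017}. For ReLU it is usually regarded as an inherently lossy bound. We show that the loss tends to zero when the weights are chosen well and the depth grows.

The reason is that a layer subtracts a nonnegative \textit{defect} from the matrix of squared distances between the data points. Many layers, each making a small change, can subtract any convex combination of defects. Hence only the convex cone generated by the defects matters. A ReLU neuron can shorten one distance to first order while changing all others only to second order, so its cone contains every nonnegative matrix.

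\subsection{Related work}
Our result connects two lines of research, and its proof borrows from a few others.

\subsubsection{Function spaces for deep networks}
Shallow networks are described by Reproducing Kernel Banach Spaces (RKBS) of integral type \citep{bartolucci2023}. Iterating this construction with a total variation norm gives the neural tree spaces \citep{e2020}, the neural chain RKBS \citep{heeringa2025} and the deep variation spaces \citep{nakhleh2026}. The last work shows that, for ReLU and related activations, the deep spaces in one variable coincide with the shallow ones. Neural Hilbert ladders \citep{chen2024} iterate Hilbert kernels instead, and weight decay leads to quasi-Banach spaces \citep{ongie2026}. \citet{parkinson2024} separate one hidden layer from two under a norm constraint. Without any constraint, two hidden layers already compute every ReLU network exactly \citep{brunck2026}.

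\subsubsection{Networks with Lipschitz layers}
Networks that happen to be $1$-Lipschitz are dense among $1$-Lipschitz functions \citep{eckstein2020}. The difficulty is to certify the constant layer by layer. \citet{huster2018} found that ReLU networks with layerwise norm bounds cannot represent the absolute value. \citet{anil2019} proved that a network with spectral norms at most one and a monotone elementwise activation is linear if its gradient has length one almost everywhere. This led them to the GroupSort activation, which sorts the neurons in groups. They proved universality when the hidden layers are bounded in the $\ell^\infty$ operator norm, and left the spectral norm as an open question. Further obstructions to exact representation have motivated learnable spline activations \citep{neumayer2023,prach2023}, and \citet{murari2025} prove density for scalar residual networks under different constraints. To our knowledge, universality under spectral norm bounds has not been established for any activation. Our results show that the known obstructions for spectrally bounded ReLU networks disappear in the closure.

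\subsubsection{Borrowed ideas}
Linear interpolation of squared distances turns a contraction of a finite set into a continuous motion in a higher dimension. This is a classical device in work on the Kneser--Poulsen conjecture \citep{alexander1985,bezdek2002}. That many small projections can turn a vector with little loss is familiar from the quantum Zeno effect \citep{misra1977}. Our exponential lower bound rests on the rectangle lemma of \citet{razborov1992}, applied to the matrix $(1-|a\cap b|)^2$ as in lower bounds for linear programs \citep{braun2015}.

\subsection{Our contribution}
Throughout, $\sigma:\R\to\R$ is not affine and has Lipschitz constant exactly one. An activation with another finite Lipschitz constant is first divided by that constant. The \textit{defect} of $\sigma$ is
\begin{equation}
    \Delta_\sigma(a,b):=(a-b)^2-(\sigma(a)-\sigma(b))^2\geq0 .
\end{equation}
We say that it satisfies a \textit{quasi-triangle inequality} if there is a $K<\infty$ such that
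\begin{equation}\label{eq:quasi}
    \Delta_\sigma(a,b)\leq K\bigl(\Delta_\sigma(a,c)+\Delta_\sigma(c,b)\bigr)\qquad\text{for all }a,b,c\in\R .
\end{equation}
The \textit{aspect ratio} of a finite set is its largest distance divided by its smallest nonzero distance. The following statement collects Theorems~\ref{thm:dichotomy}, \ref{thm:representer} and~\ref{thm:exponential} and Lemma~\ref{lem:examples}.

\begin{theorem}\label{thm:summary}
\leavevmode
\begin{enumerate}[(a)]
\item The networks of gain at most one are dense in the $1$-Lipschitz maps $\R^d\to\R^m$, uniformly on compact sets and for all $d$ and $m$, if and only if $\Delta_\sigma$ satisfies no quasi-triangle inequality. Density holds for ReLU, leaky ReLU, the absolute value, ELU and softplus. It fails for tanh, the sigmoid, GELU and SiLU.
\item Let $0<\eta\leq1$. Every $1$-Lipschitz map on $N$ points of aspect ratio $\kappa$ is interpolated by a ReLU network of gain at most $\sqrt{1+\eta}$, with $N$ neurons per layer, orthogonal hidden matrices, and at most $5N^7\kappa^4\eta^{-2}$ hidden layers.
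\item There is a $c>0$ such that, for all large $d$, some $1$-Lipschitz function on a subset of the unit sphere of $\R^d$ cannot be approximated within $c/d$ by any network of gain at most one with fewer than $2^{c\sqrt d}$ hidden layers.
\end{enumerate}
\end{theorem}

Part (a) comes from an exact formula for the norm at infinite depth, Theorem~\ref{thm:formula}, which holds for every activation. For positively homogeneous activations such as ReLU, a network of gain at most one can be rescaled so that each matrix has norm at most one. For other activations, our positive results constrain only the product.

\section{Spectral kernel chains}
In this section we translate networks on a finite set into chains of kernels. We then use the translation to construct the function spaces.

\subsection{Kernels and links}
Let $X\subset\R^d$ consist of $N\geq2$ points, and let $|\cdot|$ be the Euclidean norm. Since biases are free, we test kernels only against
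\begin{equation}
    V:=\Bigl\{c\in\R^X:\ \sum_{x}c_x=0\Bigr\}.
\end{equation}
We identify a symmetric matrix $P[x,y]$ with zero diagonal with the quadratic form
\begin{equation}\label{eq:form}
    P(c):=-\frac12\sum_{x,y\in X}P[x,y]\,c_xc_y,\qquad c\in V .
\end{equation}
The entries are recovered from $P[x,y]=P(\one_x-\one_y)$, where $\one_x$ is the indicator of $x$, and every quadratic form on $V$ arises in this way. We write $P\preceq P'$ if $P'-P$ is positive semidefinite on $V$, and $P\prec P'$ if it is positive definite. In particular, $P\preceq P'$ implies $P[x,y]\leq P'[x,y]$ for all $x,y$.

A feature map $F:X\to\R^w$ defines the form
\begin{equation}
    Q_F(c):=\Bigl|\sum_xc_xF(x)\Bigr|^2,\qquad Q_F[x,y]=|F(x)-F(y)|^2 .
\end{equation}
It is the sum of the forms of the coordinates of $F$, and adding a constant to $F$ does not change it. Every $P\succeq0$ equals $Q_F$ for some $F:X\to\R^{N-1}$. We write $\Qid$ for the form of the inclusion $X\subset\R^d$. For two feature maps $F,F'$ and $\lambda\geq0$,
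\begin{equation}\label{eq:douglas}
    Q_{F'}\preceq\lambda^2Q_F\quad\iff\quad F'=WF+b\ \text{ for some $b$ and some $W$ with }\|W\|\leq\lambda .
\end{equation}
For the forward implication, let $W$ send $\sum c_xF(x)$ to $\sum c_xF'(x)$ for $c\in V$, and let it vanish on the orthogonal complement of these vectors. The converse is immediate.

A neuron is described by its preactivation $\xi:X\to\R$. Its defect is
\begin{equation}
    D_\xi:=Q_\xi-Q_{\sigma\circ\xi},\qquad D_\xi[x,y]=\Delta_\sigma(\xi(x),\xi(y)).
\end{equation}
The entries of $D_\xi$ are nonnegative, but the form need not be positive semidefinite.

\begin{definition}\label{def:link}
Let $P,P'\succeq0$. There is a link $P\to P'$ if some finitely supported nonnegative measure $\pi$ on $\R^X$ satisfies
\begin{equation}\label{eq:link}
    \int Q_\xi\,d\pi(\xi)\preceq P,\qquad P'\preceq\int Q_{\sigma\circ\xi}\,d\pi(\xi).
\end{equation}
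A chain of length $L$ from $P_0$ to $P_L$ is a sequence of links $P_0\to P_1\to\cdots\to P_L$.
\end{definition}

A link remains a link when its source is increased or its target is decreased. Nonnegative combinations of links are links. Adding up \eqref{eq:link} along a chain with measures $\pi^1,\dots,\pi^L$ gives
\begin{equation}\label{eq:telescope}
    P_0-P_L=\sum_{\ell=1}^L\int D_\xi\,d\pi^\ell(\xi)+S\qquad\text{with }S\succeq0 .
\end{equation}
Applied to a single link, this shows that the entries of $P_\ell$ do not increase with $\ell$. Hence the entries of $S$, and of each $\int Q_\xi\,d\pi^\ell$, are at most those of $P_0$.

\begin{lemma}[Networks are chains]\label{lem:chains}
Let $f:X\to\R^m$ and $\lambda>0$.
\begin{enumerate}[(a)]
\item If $f$ is computed by a network with $L$ hidden layers and gain at most $\lambda$, then there is a chain of length $L$ from $\lambda^2\Qid$ to $Q_f$.
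\item If there is such a chain and $\lambda'>\lambda$, then $f$ is computed on $X$ by a network with $L$ hidden layers and gain at most $\lambda'$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $Z^\ell$ be the vector of preactivations of layer $\ell$, let $F^\ell=\hat\sigma(Z^\ell)$, and let $F^0$ be the inclusion. Put
\[
    s_\ell=\prod_{j=\ell}^L\|W^j\|^2,\qquad P_\ell=s_\ell Q_{F^\ell},\qquad \pi^\ell=s_\ell\sum_i\delta_{Z^\ell_i}.
\]
By \eqref{eq:douglas}, $\int Q_\xi\,d\pi^\ell=s_\ell Q_{Z^\ell}\preceq P_{\ell-1}$. Moreover, $\int Q_{\sigma\circ\xi}\,d\pi^\ell=P_\ell$. Finally, $P_0\preceq\lambda^2\Qid$ and $Q_f\preceq P_L$.

(b) Fix $\varepsilon>0$. Round all masses of the measures $\pi^\ell$ up to multiples of $1/M$, with $M$ so large that no mass grows by more than a factor $1+\varepsilon$. Let $Z^\ell$ be the feature map that lists an atom of rounded mass $j/M$ exactly $j$ times. If $\pi^\ell=0$, take $Z^\ell$ constant. Then
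\[
    Q_{Z^\ell}\preceq(1+\varepsilon)MP_{\ell-1},\qquad MP_\ell\preceq Q_{\hat\sigma(Z^\ell)} .
\]
By \eqref{eq:douglas}, the $Z^\ell$ are the preactivations of a network that computes $f$ and satisfies $\|W^0\|^2\leq(1+\varepsilon)M\lambda^2$, $\|W^\ell\|^2\leq1+\varepsilon$ for $0<\ell<L$, and $\|W^L\|^2\leq1/M$. Its gain is at most $(1+\varepsilon)^{L/2}\lambda$.
\end{proof}

\subsection{Constructing the function spaces}
\begin{definition}
Let $X\subseteq\R^d$ be arbitrary, and fix $x_0\in X$ and an output dimension $m$. Let $\U^L(X)$ be the closure, under pointwise convergence on $X$, of the networks with $L$ hidden layers and gain at most one. Let $\U^\infty(X)$ be the closure of $\bigcup_L\U^L(X)$. For $1\leq L\leq\infty$, put
\begin{equation}
    [f]_L:=\inf\{\lambda>0:\ f/\lambda\in\U^L(X)\}.
\end{equation}
The spectral chain space $\Sp^L(X)$ consists of the $f$ with $[f]_L<\infty$, normed by $|f(x_0)|+[f]_L$.
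\end{definition}

All members of $\U^L(X)$ are $1$-Lipschitz. Thus $\Lip(f)\leq[f]_L$, and pointwise convergence in $\U^L(X)$ is uniform on compact sets. By the definition of pointwise closure, $f\in\U^L(X)$ if and only if $f|_Y\in\U^L(Y)$ for every finite $Y\subseteq X$.

\begin{theorem}\label{thm:rkbs}
For every $1\leq L\leq\infty$, the space $\Sp^L(X)$ is a Banach space with bounded point evaluations, and so an RKBS. Moreover, $\U^L(X)=\{f:[f]_L\leq1\}$, and $[f]_L$ is nonincreasing in $L$.
\end{theorem}
\begin{proof}
Let $f,g$ be networks with $L$ hidden layers and gain at most one, let $0\leq t\leq1$, and restrict to a finite set $Y$. The convex combination of their chains leads from $\Qid$ to $tQ_f+(1-t)Q_g\succeq Q_{tf+(1-t)g}$. By Lemma~\ref{lem:chains}(b), $tf+(1-t)g\in\U^L(Y)$. Hence $\U^L(X)$ is convex for finite $L$.

If $\sigma$ is differentiable at $t_0$, then $h^{-1}(\hat\sigma(t_0+hf)-\sigma(t_0))$ has one more layer than $f$ and the same gain. It tends to $\sigma'(t_0)f$ as $h\to0$. Since $\Lip(\sigma)=1$, we can take $|\sigma'(t_0)|$ arbitrarily close to one. Thus $\U^L\subseteq\U^{L+1}$, and $\U^\infty$ is convex as well.

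Each $\U^L$ is therefore closed, convex and symmetric, so $[\cdot]_L$ is a seminorm with unit ball $\U^L$. Point evaluations are bounded because $|f(x)|\leq|f(x_0)|+|x-x_0|\,[f]_L$. Consequently, a Cauchy sequence $(f_j)$ has a pointwise limit $f$. Closedness of $\U^L$ gives $[f-f_j]_L\leq\limsup_i[f_i-f_j]_L$, which tends to zero.
\end{proof}

\section{The function space at infinite depth}
We first compute $[\cdot]_\infty$ for an arbitrary activation. Afterwards, we determine when it equals the Lipschitz constant.

\subsection{General activations}
For finite $X$, let $\C_\sigma(X)$ be the closed convex cone generated by the forms $Q_\xi$ and $D_\xi$, where $\xi$ ranges over \textit{all} functions $X\to\R$. The next lemma says that a link can subtract a defect and leave the rest of the kernel almost unchanged.

\begin{lemma}\label{lem:step}
Let $\pi$ be a finitely supported nonnegative measure with $\int Q_\xi\,d\pi\preceq P$. If $0\preceq P'\prec P-\int D_\xi\,d\pi$, then $P\to P'$.
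\end{lemma}
\begin{proof}
Write $S:=P-\int Q_\xi\,d\pi=\sum_jQ_{g_j}$ with finitely many scalar functions $g_j$. Let $\sigma$ be differentiable at $t_0$, and put $\pi_h=\pi+h^{-2}\sum_j\delta_{t_0+hg_j}$. Then $\int Q_\xi\,d\pi_h=P$, and
\[
    \lim_{h\to0}\int Q_{\sigma\circ\xi}\,d\pi_h=P-\int D_\xi\,d\pi-(1-\sigma'(t_0)^2)S .
\]
If $|\sigma'(t_0)|$ is close enough to one, the limit is $\succ P'$. Then $\pi_h$ is a link for small $h$.
\end{proof}

\begin{theorem}[Norm at infinite depth]\label{thm:formula}
Let $X\subseteq\R^d$, $f:X\to\R^m$ and $\lambda>0$. Then $[f]_\infty\leq\lambda$ if and only if, for every finite $Y\subseteq X$,
\begin{equation}
    \bigl(\lambda^2|x-y|^2-|f(x)-f(y)|^2\bigr)_{x,y\in Y}\in\C_\sigma(Y).
\end{equation}
\end{theorem}
\begin{proof}
We may assume that $X$ is finite and $\lambda=1$. For a network of gain at most one, the condition follows from Lemma~\ref{lem:chains}(a) and \eqref{eq:telescope}. It passes to limits because the cone is closed.

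Conversely, let $\Qid-Q_f\in\C_\sigma(X)$ and $\eta>0$. We first create a small positive definite reserve, so that every function on $X$ is available as a preactivation.

A Lipschitz function that is not affine is not a polynomial. For a continuous non-polynomial $\sigma$, the functions $\sigma\circ\xi$ with $\xi$ affine span a dense subspace of the continuous functions on any compact set \citep{leshno1993}. So there are affine functions $\xi_1,\dots,\xi_N$ such that the $\sigma\circ\xi_i$ span $\R^X$, and then $\sum_iQ_{\sigma\circ\xi_i}\succ0$. Choose $\gamma>0$ with $\gamma\sum_iQ_{\xi_i}\preceq\eta\Qid$, and put
\[
    R:=\frac\gamma4\sum_iQ_{\sigma\circ\xi_i}\succ0 .
\]
Since $(1+\eta)\Qid-\gamma\sum_iD_{\xi_i}\succeq\Qid+4R$, Lemma~\ref{lem:step} gives a link
\begin{equation}\label{eq:first}
    (1+\eta)\Qid\to\Qid+3R .
\end{equation}

Next we subtract the required defect in small portions. The forms strictly between $-R$ and $R$ are a neighbourhood of zero. By the definition of $\C_\sigma(X)$, there is therefore a finitely supported $\pi\geq0$ such that $D:=\int D_\xi\,d\pi$ satisfies $\Qid-D\succeq Q_f-R$. Choose $n$ so large that $\frac1n\int Q_\xi\,d\pi\preceq R$. For $0\leq j\leq n$, define
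\begin{equation}
    P_j:=\Qid-\frac jnD+\Bigl(3-\frac jn\Bigr)R\ \succeq\ \Bigl(1-\frac jn\Bigr)\Qid+\frac jnQ_f+R .
\end{equation}
Then $\frac1n\int Q_\xi\,d\pi\preceq P_j$ and $0\preceq P_{j+1}\prec P_j-D/n$. Lemma~\ref{lem:step}, applied to $\pi/n$, gives $P_j\to P_{j+1}$.

Since $P_0$ is the target of \eqref{eq:first} and $P_n\succeq Q_f$, we have a chain from $(1+\eta)\Qid$ to $Q_f$. Lemma~\ref{lem:chains}(b) gives $[f]_\infty\leq\sqrt{1+\eta}$, and $\eta$ was arbitrary.
\end{proof}

\subsection{Activations that give the Lipschitz space}
A map is $1$-Lipschitz exactly when $\Qid-Q_f$ has nonnegative entries. So it remains to decide when $\C_\sigma$ contains all nonnegative matrices. Three points are enough to test this.

\begin{theorem}[Classification]\label{thm:dichotomy}
The following are equivalent.
\begin{enumerate}[(i)]
\item The defect $\Delta_\sigma$ satisfies no quasi-triangle inequality.
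\item $[f]_\infty=\Lip(f)$ for all $d,m$, all $X\subseteq\R^d$ and all $f:X\to\R^m$.
\item The absolute value on $X=\{-1,0,1\}$ belongs to $\U^\infty(X)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume (i). For every $j\geq1$ there are $a_j,b_j,c_j$ with
\[
    \Delta_\sigma(a_j,b_j)>j\bigl(\Delta_\sigma(a_j,c_j)+\Delta_\sigma(c_j,b_j)\bigr).
\]
Fix distinct points $x,y$ of a finite set $Y$. Let $\xi_j$ equal $a_j$ at $x$, $b_j$ at $y$, and $c_j$ elsewhere. The matrix $D_{\xi_j}/\Delta_\sigma(a_j,b_j)$ has entry one at the pair $\{x,y\}$ and entries in $[0,1/j]$ at all other pairs. In the limit we obtain the indicator of $\{x,y\}$. Hence $\C_\sigma(Y)$ contains every symmetric nonnegative matrix with zero diagonal, and Theorem~\ref{thm:formula} gives (ii).

Clearly (ii) implies (iii). Finally, suppose that \eqref{eq:quasi} holds, where we may take $K\geq3$. Squared differences satisfy the same inequality with constant $2$. Therefore every $P\in\C_\sigma(\{-1,0,1\})$ satisfies $P[-1,1]\leq K(P[-1,0]+P[0,1])$. If the absolute value has seminorm at most $\lambda$, Theorem~\ref{thm:formula} yields $4\lambda^2\leq2K(\lambda^2-1)$. Thus $\lambda^2\geq K/(K-2)>1$, and (iii) fails.
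\end{proof}

The criterion can be checked directly for the activations in common use.

\begin{lemma}\label{lem:examples}
\leavevmode
\begin{enumerate}[(a)]
\item If $\sigma$ is affine with slope $\pm1$ on some nondegenerate interval, then (i) holds. This covers ReLU, leaky ReLU, the absolute value, hard tanh and ELU. Condition (i) also holds for softplus.
\item If $\sigma$ is real analytic and $\limsup_{|t|\to\infty}|\sigma'(t)|<1$, then (i) fails. This covers tanh and the normalised sigmoid, GELU and SiLU.
\end{enumerate}
\end{lemma}
\begin{proof}
For an interval $J$, put $m_\pm(J)=\int_J(1\pm\sigma')\,dt\geq0$. If $J$ has endpoints $a$ and $b$, then
\begin{equation}
    \Delta_\sigma(a,b)=m_+(J)\,m_-(J).
\end{equation}

(a) Since $\sigma$ is not affine, a maximal interval of the given kind has a finite endpoint $c$. After changing the signs of $t$ and $\sigma$ if necessary, $\sigma$ has slope one on some $[c,b]$, and $m_-([a,c])>0$ for all $a<c$. Then
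\[
    \Delta_\sigma(c,b)=0,\qquad\Delta_\sigma(a,c)\leq2(c-a)\,m_-([a,c]),\qquad\Delta_\sigma(a,b)\geq2(b-c)\,m_-([a,c]).
\]
Letting $a\uparrow c$ contradicts \eqref{eq:quasi}. For softplus, $\sigma(\lambda t)/\lambda\to\max(t,0)$ as $\lambda\to\infty$, so \eqref{eq:quasi} would pass to ReLU.

(b) Each density $1\pm\sigma'$ is analytic, bounded, and bounded away from zero near infinity. Let $t_1,\dots,t_r$ be its zeros, with orders $k_1,\dots,k_r$. The density is comparable to $\prod_j\min(1,|t-t_j|)^{k_j}$. On at least half of any interval $J$, every $|t-t_j|$ is at least $|J|/(4r)$. Hence
\[
    m_\pm(J)\asymp|J|\prod_{j}\min\bigl(1,|J|+\operatorname{dist}(t_j,J)\bigr)^{k_j},
\]
with constants independent of $J$. It follows that $m_\pm(J)\leq Cm_\pm(J')$ whenever $J'$ is the left or right half of $J$. For any $c$, the interval between $a$ and $c$ or the interval between $c$ and $b$ contains such a half of the interval between $a$ and $b$. This gives \eqref{eq:quasi} with $K=C^2$.

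The derivatives of tanh and the sigmoid tend to zero at infinity. Before normalisation, the derivatives of GELU and SiLU have limits $0$ and $1$, while their maxima exceed one. So the hypothesis holds in all four cases.
\end{proof}

\begin{corollary}\label{cor:groupsort}
Every $1$-Lipschitz map $\R^d\to\R^m$ is a locally uniform limit of ReLU networks in which every weight matrix has spectral norm at most one. The same holds for GroupSort networks with any group size of at least two.
\end{corollary}
\begin{proof}
For ReLU, combine Theorem~\ref{thm:dichotomy} and Lemma~\ref{lem:examples}, and rescale the layers by homogeneity. For GroupSort, note that $\max(t,0)$ is the top entry of the sorted group $(t,0,\dots,0)$. Padding with zeros and selecting coordinates are linear maps of norm one.
\end{proof}

\subsection{Relation to other spaces}
The form $\int Q_{\sigma\circ\xi}\,d\pi$ in \eqref{eq:link} is the quadratic form of the kernel
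\begin{equation}
    k(x,y)=\int\sigma(\xi(x))\,\sigma(\xi(y))\,d\pi(\xi).
\end{equation}
This is the kernel of a neural Hilbert ladder \citep{chen2024}, which \citet{heeringa2025} recognise as a chain of Hilbert kernels. With exponent two, a ladder charges a link for the trace of the covariance of $\pi$ in the preceding Hilbert space. Definition~\ref{def:link} charges it for the operator norm of that covariance, modulo constants. This makes the link condition linear in $(P,P',\pi)$, which is why we obtain a norm for every activation.

For scalar functions, $\U^L$ is closed, convex and symmetric, and it contains $\sigma\circ g$ for every $g\in\U^{L-1}$. By induction, for ReLU it contains the unit ball of the neural tree space of depth $L$ \citep{e2020}. That space is an instance of a neural chain RKBS \citep{heeringa2025}.

Finally, let $X$ be compact and $m=1$, and let $\sigma$ satisfy (i). By Theorem~\ref{thm:dichotomy} and Kantorovich--Rubinstein duality, probability measures $p,q$ on $X$ satisfy
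\begin{equation}
    \sup\Bigl\{\int f\,d(p-q):\ f\text{ a network of gain at most one}\Bigr\}=W_1(p,q).
\end{equation}
So the dual norm is the Wasserstein distance, and spectrally normalised ReLU critics compute it exactly in the limit of infinite width and depth.

\section{Representer Theorem: $N$ neurons and orthogonal weights}
For ReLU, the proof of Theorem~\ref{thm:formula} can be made explicit. One neuron per layer does all the nonlinear work, and the other $N-1$ carry the rest of the kernel without loss. We write $t_+=\max(t,0)$.

\begin{theorem}\label{thm:representer}
Let $X\subset\R^d$ consist of $N\geq2$ points with aspect ratio $\kappa$, let $f:X\to\R^m$ be $1$-Lipschitz, and let $0<\eta\leq1$. There is a ReLU network \eqref{eq:network} that equals $f$ on $X$ and satisfies
\begin{equation}
    L\leq5N^7\kappa^4\eta^{-2},\qquad\|W^0\|\leq\sqrt{1+\eta},\qquad\|W^L\|\leq1,
\end{equation}
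and in which $W^1,\dots,W^{L-1}$ are orthogonal $N\times N$ matrices.
\end{theorem}
\begin{proof}
Scaling $X$ and $f$ by a common factor changes only the biases, so we may assume that $X$ has diameter one. After passing to its affine hull, we may also assume that $d\leq N-1$.

\textit{Step 1: moves.} Call $\xi:X\to\R$ admissible at $P$ if $Q_\xi\preceq P$. The corresponding \textit{move} replaces $P$ by $P-Q_\xi+Q_{\xi_+}$. If $\sum_iQ_{\xi_i}\preceq P$, then the moves $\xi_i$ can be made one after another.

Consider a sequence of moves $\xi_1,\dots,\xi_L$ that leads through $P_0=(1+\eta)\Qid,P_1,\dots,P_L$, with $P_L\succeq Q_f$. Write $P_{\ell-1}-Q_{\xi_\ell}=Q_{H^\ell}$ with $H^\ell:X\to\R^{N-1}$, and add constants so that $H^\ell\geq0$. Then $Z^\ell:=(\xi_\ell,H^\ell):X\to\R^N$ satisfies
\[
    Q_{Z^\ell}=P_{\ell-1},\qquad Q_{\hat\sigma(Z^\ell)}=P_\ell .
\]
The configurations $\hat\sigma(Z^\ell)$ and $Z^{\ell+1}$ in $\R^N$ have the same pairwise distances. Hence $Z^{\ell+1}=W^\ell\hat\sigma(Z^\ell)+b^\ell$ with $W^\ell$ orthogonal. The matrices $W^0$ and $W^L$ are provided by \eqref{eq:douglas}. It remains to find a short sequence of moves.

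\textit{Step 2: the reserve.} Let $I(c)=\sum_xc_x^2$, so that $I=\sum_yQ_{\one_y}$. Put
\[
    \alpha^2=\frac{\eta}{2N},\qquad\beta^2=\frac{\eta}{4N^2},\qquad r=\frac{\beta^2}{\kappa^2}.
\]
Make the moves $x\mapsto\pm\alpha(x_j-y_j)$ for all $y\in X$, all $j\leq d$ and both signs. They are admissible, because their forms add up to $\eta\Qid$. The function $h_y(x)=\|x-y\|_1$ is the sum of the $2d\leq2N$ functions $(\pm(x_j-y_j))_+$. By the Cauchy--Schwarz inequality, the resulting state is
\[
    \succeq\Qid+\beta^2\sum_yQ_{h_y}.
\]
So the moves $\beta(1/\kappa-h_y)$ for $y\in X$ are admissible next. Since $h_y\geq1/\kappa$ on $X\setminus\{y\}$, their positive parts are $\beta\one_y/\kappa$. After at most $2N^2$ moves in total, the state is $\succeq\Qid+rI$.

\textit{Step 3: the contraction.} The matrix $G:=\Qid-Q_f$ has entries in $[0,1]$ and zero diagonal. For $y\in X$, define
\begin{equation}
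    \zeta_y:=G[\cdot,y]-2r\one_y,\qquad\text{so that}\qquad(\zeta_y)_+=G[\cdot,y].
\end{equation}
Expanding the square gives $D_{\zeta_y}(c)=-4rc_y\sum_xG[x,y]c_x+4r^2c_y^2$. By \eqref{eq:form},
\begin{equation}\label{eq:identity}
    \sum_yD_{\zeta_y}=8r\Bigl(G+\frac r2I\Bigr).
\end{equation}
Let $n=\lceil N^2/(4r^2)\rceil$. A \textit{round} consists of the $N$ moves $\zeta_y/\sqrt{8rn}$. By \eqref{eq:identity}, it subtracts $\frac1n(G+\frac r2I)$ from the state. Since $|\zeta_y|\leq1$ pointwise, we have $Q_{\zeta_y}\preceq NI$, and so
\[
    \frac1{8rn}\sum_yQ_{\zeta_y}\preceq\frac{N^2}{8rn}I\preceq\frac r2I .
\]
Thus a round is admissible whenever the state is $\succeq\frac r2I$. After $j\leq n$ rounds, the state is
\[
    \succeq\Qid+rI-\frac jn\Bigl(G+\frac r2I\Bigr)\succeq\Bigl(1-\frac jn\Bigr)\Qid+\frac jnQ_f+\frac r2I .
\]
By induction all $n$ rounds are admissible, and the final state is $\succeq Q_f$. Since $n\leq4N^6\kappa^4\eta^{-2}+1$, the number of moves is at most $2N^2+Nn\leq5N^7\kappa^4\eta^{-2}$.
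\end{proof}

\begin{corollary}[Representer theorem for the Lipschitz penalty]
Let $x_1,\dots,x_N\in\R^d$ be distinct, with $N\geq2$, and let $E:(\R^m)^N\to[0,\infty]$ be any loss. The infimum of
\begin{equation}
    E(f(x_1),\dots,f(x_N))+\Lip(f)
\end{equation}
over all Lipschitz maps $f:\R^d\to\R^m$ equals the infimum of loss plus gain over ReLU networks of width $N$ with orthogonal hidden matrices.
\end{corollary}
\begin{proof}
The gain of a network is at least its Lipschitz constant. Conversely, Theorem~\ref{thm:representer} reproduces the values $f(x_i)$ with gain arbitrarily close to $\Lip(f)$, or smaller.
\end{proof}

\begin{corollary}
Let $f$ be a $1$-Lipschitz map from the unit ball of $\R^d$ to $\R^m$, and let $0<\varepsilon\leq1$. Some ReLU network of gain at most one, width at most $(9/\varepsilon)^d$ and depth at most $(9/\varepsilon)^{7d+6}$ approximates $f$ uniformly within $\varepsilon$.
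\end{corollary}
\begin{proof}
Let $X$ be a maximal $\varepsilon/4$-separated subset of the ball. Then $N\leq(9/\varepsilon)^d$ and $\kappa\leq8/\varepsilon$. Let $h$ be the network of Theorem~\ref{thm:representer} with $\eta=\varepsilon/2$, and let $x_0\in X$. The network $g=f(x_0)+(h-f(x_0))/\sqrt{1+\eta}$ has gain at most one and differs from $f$ by at most $\varepsilon/2$ on $X$. Both maps are $1$-Lipschitz, and every point of the ball lies within $\varepsilon/4$ of $X$.
\end{proof}

\begin{remark}
On the data, each layer in Theorem~\ref{thm:representer} acts as the nearest-point projection onto a single half-space of $\R^N$. Every round of Step 3 uses the same $N$ nonlinear preactivations, so these are shared across depth.
\end{remark}

\section{Lower bounds: width does not replace depth}
The depth in Theorem~\ref{thm:representer} is polynomial in $1/\eta$ and in $N$. We now show that polynomial growth in each is necessary, even at unlimited width.

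\subsection{Dependence on the accuracy}
\begin{theorem}\label{thm:abs}
Let $L\geq2$, and let $\varepsilon_L$ be the infimum of $\sup_{|x|\leq1}\bigl|g(x)-|x|\bigr|$ over ReLU networks $g:\R\to\R$ with $L$ hidden layers and gain at most one. Then
\begin{equation}
    \frac1{25L}\leq\varepsilon_L\leq\frac{\pi^2}{2L}.
\end{equation}
\end{theorem}
\begin{proof}
For the upper bound, map $x$ to $(x,0)\in\R^2$ and put $\theta_\ell=\pi(1-\ell/L)$. In layer $\ell$, project onto the half-plane of polar angles $[\theta_\ell-\pi,\theta_\ell]$. This is a ReLU in the normal coordinate. It is the identity in the tangential coordinate, which on the unit disc is a ReLU with bias one. The positive half-axis stays fixed. The image of the negative half-axis turns by $\pi/L$ and shrinks by the factor $\cos(\pi/L)$. The first coordinate of the output has error at most $1-\cos^L(\pi/L)\leq\pi^2/(2L)$.

For the lower bound, suppose that $g$ has error $\varepsilon\leq1/(25L)$, and work on $X=\{-1,0,1\}$. Then $G=\Qid-Q_g$ satisfies $G[0,\pm1]\leq4\varepsilon$ and $G[-1,1]\geq4-4\varepsilon^2$. By \eqref{eq:telescope}, $G=\int D_\xi\,d\bar\pi+S$, where $\bar\pi=\sum_\ell\pi^\ell$ satisfies $\int Q_\xi[-1,1]\,d\bar\pi\leq4L$.

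Write $t_-=(-t)_+$. For real $a,b$, put $u=|a_+-b_+|$ and $v=|a_--b_-|$. Then $|a-b|=u+v$ and $\Delta_\sigma(a,b)=v^2+2uv$. Hence, entry by entry,
\[
    Q_{\xi_-}\leq D_\xi\leq2\sqrt{Q_\xi Q_{\xi_-}} .
\]
The form $T=\int Q_{\xi_-}\,d\bar\pi+S$ is positive semidefinite, and its entries are at most those of $G$. Therefore $T[-1,1]\leq2(T[-1,0]+T[0,1])\leq16\varepsilon$. The Cauchy--Schwarz inequality now gives
\[
    4-4\varepsilon^2\leq G[-1,1]\leq2\sqrt{4L\cdot16\varepsilon}+16\varepsilon\leq\frac{16}5+\frac{16}{25},
\]
which is false.
\end{proof}

\subsection{Dependence on the dimension}
Let $n=4k-1$, and let $A$ and $B$ be two disjoint copies of the family of $k$-element subsets of $\{1,\dots,n\}$. Write $\Pb$ for the uniform probability on either copy. On $A\times B$, let $\nu$ be uniform on the disjoint pairs, and let $\mu$ be uniform on the pairs with exactly one common element. Both have uniform marginals. We use two published results.

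The first is the main lemma of \citet{razborov1992}. There are absolute constants $K_0\geq1$ and $c_0>0$ such that
\begin{equation}\label{eq:razborov}
    \nu(S\times T)\leq K_0\,\mu(S\times T)+K_02^{-c_0n}\qquad\text{for all }S\subseteq A,\ T\subseteq B .
\end{equation}
The second is hypercontractivity for independent bits of mean $1/4$ \citep[Chapter 10]{odonnell2014}. For every $0<\rho<1$ there is a $p\in(1,2)$, independent of the number of bits, such that the noise operator satisfies $\|\mathrm T_\rho h\|_2\leq\|h\|_p$ for all $h$.

\begin{lemma}\label{lem:expansion}
There are absolute constants $C$ and $\theta>1/2$ such that, for all $S\subseteq A$ and $T\subseteq B$,
\begin{equation}
    \max\{\nu(S\times T),\mu(S\times T)\}\leq Cn\,\bigl(\Pb(S)\Pb(T)\bigr)^\theta .
\end{equation}
\end{lemma}
\begin{proof}
Let $\omega$ give the pairs of bits $00$, $01$, $10$ the probabilities $1/2$, $1/4$, $1/4$. Each bit has mean $1/4$, and their correlation is $-1/3$. Expanding in the orthonormal product basis and using the Cauchy--Schwarz inequality,
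\[
    \omega^{\otimes n}(S\times T)=\sum_U\bigl(-\tfrac13\bigr)^{|U|}\,\widehat{\one_S}(U)\widehat{\one_T}(U)\leq\|\mathrm T_{1/\sqrt3}\one_S\|_2\,\|\mathrm T_{1/\sqrt3}\one_T\|_2\leq\bigl(\Pb(S)\Pb(T)\bigr)^{1/p}.
\]
The last step uses that the product measure of a family of $k$-sets is at most its density among the $k$-sets. The measure $\nu$ is $\omega^{\otimes n}$ conditioned on both sets having size $k$. By Stirling's formula, this event has probability at least a constant times $1/n$. This proves the bound for $\nu$, with $\theta=1/p$.

For $\mu$, condition on the common element $i$ and delete it. What remains is a uniform pair of disjoint $(k-1)$-subsets of a set of size $4k-2$, and the same argument applies. The family $\{a\setminus\{i\}:i\in a\in S\}$ has density at most $(n/k)\Pb(S)\leq4\Pb(S)$, and likewise for $T$.
\end{proof}

The next lemma says that a neuron can hardly shorten the distances sampled by $\nu$ without shortening those sampled by $\mu$. Variances are taken under the uniform probability on $A\cup B$.

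\begin{lemma}\label{lem:corruption}
There is a $c_1>0$ such that the following holds for all large $n$. If $\xi:A\cup B\to\R$ and $\varphi:\R\to\R$ is $1$-Lipschitz, then $P=Q_\xi-Q_{\varphi\circ\xi}$ satisfies
\begin{equation}
    \E_\nu P[a,b]\leq K_0\,\E_\mu P[a,b]+2^{-c_1n}\Var(\xi).
\end{equation}
\end{lemma}
\begin{proof}
After translating $\xi$ and the argument of $\varphi$, we may assume that $\xi$ has mean zero. Put $v^2=\Var(\xi)$. For $u>0$, the set where $|\xi|\geq u$ has density at most $q(u):=\min(1,2v^2/u^2)$ in $A$ and in $B$.

Let $w(s,t)=2(1-\varphi'(s)\varphi'(t))\in[0,4]$. For $\alpha\leq\beta$,
\[
    (\beta-\alpha)^2-(\varphi(\beta)-\varphi(\alpha))^2=\iint_{\alpha\leq s<t\leq\beta}w(s,t)\,ds\,dt .
\]
Consequently,
\begin{equation}\label{eq:layercake}
    P[a,b]=\iint_{s<t}w(s,t)\bigl(\one\{\xi(a)\leq s,\ \xi(b)\geq t\}+\one\{\xi(b)\leq s,\ \xi(a)\geq t\}\bigr)\,ds\,dt .
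\end{equation}
The two terms are symmetric, so we treat the first. Put
\[
    S=\{a\in A:\xi(a)\leq s\},\qquad T=\{b\in B:\xi(b)\geq t\},\qquad e(s,t)=(\nu-K_0\mu)(S\times T).
\]
Up to a null set of $(s,t)$, there are three cases.
\begin{itemize}
\item If $s<0<t$, then $e\leq\nu(S\times T)$.
\item If $0<s<t$, then $e\leq\Pb(T)-K_0\bigl(\Pb(T)-\mu(S^c\times T)\bigr)\leq K_0\,\mu(S^c\times T)$.
\item If $s<t<0$, then in the same way $e\leq K_0\,\mu(S\times T^c)$.
\end{itemize}
In each case, the sides of the last rectangle have densities at most $q(|s|)$ and $q(|t|)$. Lemma~\ref{lem:expansion} and \eqref{eq:razborov} therefore give
\[
    e(s,t)\leq K_0\min\bigl\{Cn\,\bigl(q(|s|)q(|t|)\bigr)^\theta,\ 2^{-c_0n}\bigr\}.
\]
Fix $\tau\in(0,1)$ with $\tau\theta>1/2$, and bound the minimum by the geometric mean with weights $\tau$ and $1-\tau$. Because $2\tau\theta>1$, the integral $\int_\R q(|s|)^{\tau\theta}\,ds$ is a constant multiple of $v$. Hence
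\[
    \iint_{s<t}w(s,t)\,e(s,t)\,ds\,dt\leq C'n\,2^{-(1-\tau)c_0n}\,v^2 .
\]
Together with \eqref{eq:layercake}, this proves the claim for any $c_1<(1-\tau)c_0$.
\end{proof}

\begin{theorem}\label{thm:exponential}
There is an absolute constant $c>0$ with the following property. For all large $d$, there are a set $X$ of at most $2^{\sqrt d}$ unit vectors in $\R^d$, with aspect ratio at most $d^{1/4}$, and a $1$-Lipschitz function $f:X\to\{\pm1/\sqrt2\}$, such that every network $g$ of gain at most one with $\max_X|g-f|\leq c/d$ has at least $2^{c\sqrt d}$ hidden layers. This holds for every width and every activation $\sigma$.
\end{theorem}
\begin{proof}
Let $k$ be the largest integer with $16k^2\leq d$, and let $n=4k-1$. Write $\chi_a\in\{0,1\}^n$ for the incidence vector of a set $a$. In $\R^{(n+1)^2}\subseteq\R^d$, define the unit vectors
\[
    x_a=\frac{(1,\chi_a)^{\otimes2}}{k+1}\quad(a\in A),\qquad x_b=-\frac{(1,-\chi_b)^{\otimes2}}{k+1}\quad(b\in B).
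\]
We identify the set $X$ of these vectors with $A\cup B$. It has at most $2^{n+1}\leq2^{\sqrt d}$ elements, and
\begin{equation}\label{eq:distances}
    |x_a-x_b|^2=2+\frac{2(1-|a\cap b|)^2}{(k+1)^2}.
\end{equation}
Distinct points of the same copy have squared distance at least $2-2k^2/(k+1)^2\geq2/(k+1)$. So the aspect ratio is at most $\sqrt{2(k+1)}\leq d^{1/4}$. Let $f=1/\sqrt2$ on $A$ and $f=-1/\sqrt2$ on $B$. By \eqref{eq:distances}, $f$ is $1$-Lipschitz.

Let $g$ have $L$ hidden layers and gain at most one, and decompose $G=\Qid-Q_g$ as in \eqref{eq:telescope}. Write $S$ as a sum of forms $Q_\xi$. Apply Lemma~\ref{lem:corruption} with $\varphi=0$ to these forms, and with $\varphi=\sigma$ to the defects. The variance of $\xi$ is half the mean entry of $Q_\xi$. Each of the $L+1$ matrices $S$ and $\int Q_\xi\,d\pi^\ell$ has entries at most $4$. Therefore
\begin{equation}\label{eq:budget}
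    \E_\nu G[a,b]\leq K_0\,\E_\mu G[a,b]+2(L+1)2^{-c_1n}.
\end{equation}
Now suppose that $\max_X|g-f|\leq\varepsilon:=1/(20K_0(k+1)^2)$. Then $|Q_g[a,b]-2|\leq10\varepsilon$ for all $a\in A$ and $b\in B$. By \eqref{eq:distances},
\[
    \E_\mu G[a,b]\leq10\varepsilon,\qquad\E_\nu G[a,b]\geq\frac2{(k+1)^2}-10\varepsilon .
\]
Inserting these bounds into \eqref{eq:budget} gives $L+1\geq2^{c_1n}/(2(k+1)^2)$. Since $k$ and $n$ are both of order $\sqrt d$, the theorem follows.
\end{proof}

In this example $\log N$ is of order $\sqrt d$. So $N^{c}$ layers can be necessary in Theorem~\ref{thm:representer} even when $\kappa$ and $1/\eta$ are polylogarithmic in $N$.

\begin{remark}
The proof applies Lemma~\ref{lem:corruption} one neuron at a time, so each neuron may have its own $1$-Lipschitz activation. This includes learnable splines. It also includes GroupSort with groups of two, which is the map $(s,t)\mapsto(s,|t|)$ in rotated coordinates.
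\end{remark}

\section{Discussion}
The space $\Sp^\infty$ is an RKBS for every Lipschitz activation, and Theorem~\ref{thm:formula} describes it without reference to layers. For ReLU, its seminorm is the Lipschitz constant, its dual norm is the Wasserstein distance, and $N$ neurons per layer suffice on $N$ data points. These statements concern the spectral normalisation of a chain. They do not identify the smaller spaces obtained from total variation norms.

Our results are consistent with the known obstructions for ReLU. Those obstructions say that gain one is not attained by a finite network for certain functions, whereas we compute the infimum. Theorem~\ref{thm:abs} shows that, for the absolute value, the gap closes at the rate $1/L$. For tanh, the sigmoid, GELU and SiLU, a gap remains at every depth.

Universality has a price. In high dimension, two classes at distance $\sqrt2$ can require exponential depth before a network of gain one nearly fits the optimal labels $\pm1/\sqrt2$. Changing the elementwise activation does not help. This lower bound concerns accuracy of order $1/d$, and it leaves room for much shallower networks when a constant factor in the gain is acceptable.

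\section{Summary and outlook}
We described a network by the kernels it induces on the data, and each layer by the defect it subtracts. At infinite depth, composition reduces to taking a convex cone. For ReLU and its relatives this cone is as large as possible, so the elementary layerwise bound on the Lipschitz constant loses nothing in the limit.

Three questions remain open. The first concerns \textit{rates}: our upper and lower bounds on the depth are both polynomial in $N$ and $1/\eta$, but their exponents differ. The second concerns \textit{width}: our networks become wider as the accuracy improves, and we do not know whether a width depending only on $d$ and $m$ is enough. The third concerns \textit{smooth activations}: for tanh and GELU, the seminorm of $\Sp^\infty$ differs from the Lipschitz constant, but we have not decided whether the two are equivalent.

\end{document}
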